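\documentclass{llncs}
\usepackage[british]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand\LK{\ensuremath{\mathsf{LK}_1}}
\newcommand\DI{\ensuremath{\mathsf{LK}^{?}_1}}
\newcommand\SDI{\ensuremath{\mathsf{LK}^{?\rangle}_1}}
\newcommand\T{\mathcal T}
\newcommand\U{\mathcal U}
\newcommand\A{\mathcal A}
\newcommand\K{\mathcal K}
\newcommand\Tm{\mathrm{Tm}}
\newcommand\sem[1]{\llbracket #1\rrbracket}
\newcommand\out{\rightsquigarrow}
\newcommand\pr[1]{{#1}_{\downarrow}}
\newcommand\li[1]{{#1}^{\uparrow}}
\newcommand\ax[1]{\textsf{#1}}
\newcommand\lit{_{\mathsf{lit}}}
\newcommand\sw{\mathrm{sw}}
\newcommand\ite{\mathrm{if}}

\begin{document}

\title{Coded constraint systems for proof search\\ modulo combinations of theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rouhling, Farooque, Graham-Lengrand, Mahboubi and Notin proved two sequent
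calculi with abstract constraints sound and complete, and asked whether
background reasoners for these calculi can be combined. We weaken their axioms
by letting constraints range over \emph{codes} of instantiations. For universal
theories, a covering condition on codes is sufficient for completeness, and it
is necessary when equality and all witness terms belong to the input language.
A stronger condition, density, makes every fair search complete. Dense systems
with equality are closed under a product that uses its components as black
boxes and yields a system for the union of their theories. These theories may
share any input symbols and need not be stably infinite. When they are disjoint
and stably infinite, the product also preserves being \emph{finitary}
(computable operations, decidable satisfiability, finitely many computable
constraints per leaf). Under the original axioms, no construction does so.
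\end{abstract}

\section{Introduction}

Tableaux and sequent calculi with meta-variables leave it to a background
reasoner to find out how a branch can be closed modulo a theory. Its answer may
be a substitution~\cite{Beckert} or an arithmetic formula~\cite{Ruemmer}.
Rouhling et al.~\cite{RFGMN} gave a common treatment of both cases. Their main
theorem states that, for every system of constraints satisfying a short list of
axioms, a constraint-producing calculus \DI\ and its sequential variant \SDI\
prove the same sequents as a ground calculus \LK, whatever the order in which
branches are closed. They left open whether reasoners for several theories can
be combined into a reasoner for their union, and proposed their axioms as the
correctness criterion for such a combination.

This paper extends their theorem to a larger class of systems, and shows that
this class is closed under combination. The original axioms make every
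meta-variable range over all ground terms in its scope; we call such systems
\emph{exact}. We only ask that each term can be reached after finitely many
preparatory meta-variables, and we call such systems \emph{dense}. For the
ground validity predicate of any universal theory, this weaker hypothesis gives
a stronger conclusion: besides the order of branches, the choice of rules is
irrelevant as long as it is fair.

Our main construction is a product of dense systems with equality. A constraint
of the product is a tuple of constraints of the components, and no component
ever sees a symbol foreign to it. The product is a dense system for the union
of the theories, even when these share input symbols or fail to be stably
infinite. After Skolemisation, it applies to any finite family of decidable
first-order theories, together with free symbols. For disjoint stably infinite
theories with finitary systems, it is moreover decidable whether a given proof
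tree can be closed. Leaving the original axioms is unavoidable here: we exhibit
two such theories that have finitary exact systems, while their union has none.

Sect.~\ref{sec:ground} recalls the ground calculus, and Sect.~\ref{sec:coded}
introduces codes. Sect.~\ref{sec:search} proves soundness, identifies the
condition on which completeness depends, and treats fair search.
Sect.~\ref{sec:comb} defines the product, and Sect.~\ref{sec:limits} shows that
exact systems cannot replace it. Sect.~\ref{sec:related} discusses earlier
work, in particular the methods of Nelson and Oppen and of Baader and Schulz,
on which the product draws. The proofs are in Appendix~\ref{app}.

\section{Ground Calculus and an Example}\label{sec:ground}

We fix a countable \emph{input signature} $\Sigma$, in which problems are
written, and a countable \emph{witness signature} $\Sigma^+\supseteq\Sigma$,
which may contain further function symbols. Equality is interpreted as
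identity, but it need not belong to $\Sigma$. In statements about
computability, signatures are assumed to be computably presented.

Unless stated otherwise, a \emph{theory} $\T$ is a set of universal
$\Sigma^+$-sentences. This is no restriction for the ground calculus, which
only depends on the universal consequences of a theory.
Example~\ref{ex:dec} will recover the other consequences.

A \emph{context} $\Gamma$ is a finite multiset of formulae in negation-normal
form, and $\Gamma\lit$ is its set of literals. We write $\T\models\Gamma$ if
the disjunction of $\Gamma$ holds in every model of $\T$ under every valuation.
Fig.~\ref{fig:lk} recalls the calculus \LK\ of~\cite{RFGMN}. Its rules are
sound: if $\vdash\Gamma$ is derivable, then $\T\models\Gamma$.

\begin{figure}[ht]
\[\boxed{\begin{array}{c}
\dfrac{}{\vdash\Gamma}\ \T\models\Gamma\lit\qquad
\dfrac{\vdash\Gamma,A\quad\vdash\Gamma,B}{\vdash\Gamma,A\wedge B}\qquad
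\dfrac{\vdash\Gamma,A,B}{\vdash\Gamma,A\vee B}\\[14pt]
\dfrac{\vdash\Gamma,A[x:=t],\exists xA}{\vdash\Gamma,\exists xA}\qquad
\dfrac{\vdash\Gamma,A[x:=y]}{\vdash\Gamma,\forall xA}\ y\text{ a fresh eigenvariable}
\end{array}}\]
\caption{The ground calculus \LK}\label{fig:lk}
\end{figure}

\begin{example}[Two theories with quantifier elimination]\label{ex:run}
Let $\U_1$ be the theory of dense linear orders without endpoints, and $\U_2$
that of non-trivial divisible torsion-free abelian groups. No axiom links $<$
to $+$. The union proves
\[\forall u\,\exists x\,\exists y\,(x+x=y\ \wedge\ u<y).\]
The element $y$ has to be supplied by $\U_1$, and only then can $\U_2$ supply
$x$. This is the reverse of the order of the quantifiers. Neither witness is
given by a term, and neither elimination procedure accepts the whole formula.
\end{example}

\section{Coded Constraint Systems}\label{sec:coded}

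A \emph{domain} is a list of distinct variables, each declared as an
eigenvariable or as a meta-variable. Domains are built from an initial list
$d_0$ of eigenvariables, containing some $a$, by adding an eigenvariable
($d;y$) or a meta-variable ($d;X$). A new variable is identified with its
position, so the choice of its name plays no role. The set $\Tm_d$ of
\emph{ground terms} consists of the $\Sigma^+$-terms over the eigenvariables of
$d$. An \emph{instantiation} of $d$ maps each meta-variable to a term of
$\Tm_{d'}$, where $d'$ is the part of $d$ that precedes it. Literals and
contexts \emph{of domain $d$} are written in $\Sigma$ and have their free
variables in $d$.

\begin{definition}[Coded system]\label{def:coded}
A \emph{coded system} for $\T$ consists of:
\begin{itemize}
\item sets $C_d$ of \emph{codes} and $\Psi_d$ of \emph{constraints}, with a set
$\sem\sigma\subseteq C_d$ for each $\sigma\in\Psi_d$; these data are the same
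for $d;y$ as for $d$, and $C_{d_0}=\{\emptyset\}$;
\item a surjective \emph{restriction} $c\mapsto\pr c$ from $C_{d;X}$ to $C_d$,
and a \emph{value} in $\Tm_d$ for each $c\in C_{d;X}$;
\item a \emph{meet} $\wedge$ on $\Psi_d$, a \emph{projection}
$\sigma\mapsto\pr\sigma$ from $\Psi_{d;X}$ to $\Psi_d$, and a \emph{lift}
$\sigma\mapsto\li\sigma$ from $\Psi_d$ to $\Psi_{d;X}$;
\item a \emph{producing predicate} $\A\out\tau$ and a \emph{refining predicate}
$(\sigma,\A)\out\sigma'$, relating finite sets $\A$ of literals of domain $d$
to constraints in $\Psi_d$.
\end{itemize}
A code $c$ \emph{extends} its iterated restrictions. The values of $c$ and of
these restrictions form an instantiation $\hat c$. We write
$\sigma\simeq\sigma'$ if $\sem\sigma=\sem{\sigma'}$, and call $\sigma$
\emph{satisfiable} if $\sem\sigma\neq\emptyset$. The axioms of
Fig.~\ref{fig:ax} are required. As in~\cite{RFGMN}, $P$ is either the predicate
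that always holds or satisfiability; one choice is fixed throughout.
\end{definition}

\begin{figure}[ht]
\[\boxed{\begin{array}{l@{\quad}l}
\ax{Meet}&\sem{\sigma\wedge\tau}=\sem\sigma\cap\sem\tau\\[2pt]
\ax{Proj}&\sem{\pr\sigma}=\{\pr c\mid c\in\sem\sigma\}\\[2pt]
\ax{PG}&\{c\in C_d\mid\T\models\hat c(\A)\}=\bigcup\{\sem\tau\mid\A\out\tau\}\\[2pt]
\ax{Lift}&\pr{(\li\sigma\wedge\tau)}\simeq\sigma\wedge\pr\tau\\[2pt]
\ax{R2P}&(\sigma,\A)\out\sigma'\ \Rightarrow\
 \exists\tau\,(\A\out\tau,\ \sigma'\simeq\sigma\wedge\tau\text{ and }P(\sigma\wedge\tau))\\[2pt]
\ax{P2R}&\A\out\tau\text{ and }P(\sigma\wedge\tau)\ \Rightarrow\
 \exists\sigma'\,((\sigma,\A)\out\sigma'\text{ and }\sigma'\simeq\sigma\wedge\tau)
\end{array}}\]
\caption{Axioms of coded systems}\label{fig:ax}
\end{figure}

Codes belong to the specification only: proof search manipulates constraints,
and never builds a code or a witness.

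\begin{definition}[Exact, effective and finitary systems]
A coded system is \emph{exact} if $C_d$ is the set of all instantiations of
$d$, with the usual restriction and $\hat c=c$. It is \emph{effective} if its
constraints are finite objects, meet, projection and lift are computable, and
satisfiability is decidable on $\Psi_{d_0}$ (hence, by \ax{Proj}, everywhere).
It is \emph{finitary} if it is effective and a finite list of all $\tau$ with
$\A\out\tau$ can be computed from $d$ and $\A$.
\end{definition}

Every system that satisfies the axioms of~\cite[Fig.~4]{RFGMN} for the ground
validity predicate of $\T$ is an exact coded system. Indeed, the two inclusions
of our \ax{Proj} follow from the axioms \ax{Proj} and \ax{Wit} of that paper,
our \ax{Lift} is the property \ax{D2} derived in its Lemma~1, and the other
four axioms are unchanged.

In the following examples we only give the producing predicate. A refining
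predicate is obtained by returning $\sigma\wedge\tau$ whenever $\A\out\tau$ and
$P(\sigma\wedge\tau)$.

\begin{example}[Decidable theories]\label{ex:dec}
Let $\U$ be a decidable first-order $\Sigma$-theory, not necessarily universal.
Following the use of a choice operator in~\cite{RFGMN}, add for each
$\Sigma$-formula $\varphi(\vec v,x)$ a witness symbol $\varepsilon_\varphi$ and
the axiom
$\forall\vec v\,(\exists x\varphi\to\varphi(\vec v,\varepsilon_\varphi(\vec v)))$.
Every model of $\U$ expands to a model of the resulting theory $\U^{sk}$. By the
Tarski--Vaught test, substructures of models of $\U^{sk}$ are
$\Sigma$-elementary, hence again models of $\U^{sk}$. So $\U^{sk}$ has a
universal axiomatisation~\cite{Hodges}.

Let $d^\circ$ be $d$ cut after its last meta-variable ($d_0$ if there is none),
and let $\vec y$ be the rest of $d$. Take for $\Psi_d$ the $\Sigma$-formulae
with free variables in $d^\circ$, and put an instantiation $\rho$ in
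$\sem\varphi$ if $\U^{sk}\models\rho(\varphi)$. Meet is conjunction and lift is
inclusion. The projection of $\varphi\in\Psi_{d;X}$ is
$\forall\vec y\,\exists X\varphi$, and $\A$ produces $\forall\vec y\,\bigvee\A$.
Axioms \ax{PG} and \ax{Proj} hold because $\vec y$ does not occur in the values
of $\rho$, and because $\varepsilon_\varphi$ provides a witness for $X$. This
is a finitary exact system for $\U^{sk}$.
\end{example}

\begin{example}[Locally finite theories]\label{ex:lf}
Let $\Sigma=\Sigma^+$ and $\T$ be finite, and suppose that the size of the
$n$-generated models of $\T$ is bounded by a computable function of $n$. These
models can be listed together with their generating tuples, so ground validity
is decidable. A term over $n$ variables is determined, up to $\T$-provable
equality, by its values in the listed models. There are thus finitely many
classes of terms, and representatives are computed by closing the variables
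under the function symbols. Sets of instantiations up to provable equality,
with intersection, image and preimage, form a finitary exact system. Here $\A$
produces the left-hand side of \ax{PG}.
\end{example}

\begin{example}[Free symbols]\label{ex:flat}
Let $\Sigma=\Sigma^+$ be finite and contain equality, and let $\T$ be empty. A
code of $d;X$ is a pair $(c,s)$, where $c\in C_d$ and $s$ is a variable of $d$
or a function symbol applied to such variables. Its restriction is $c$ and its
value is $\hat c(s)$. Each $C_d$ is finite. Taking its subsets as constraints,
with the operations of Example~\ref{ex:lf}, gives a finitary system, which in
general is not exact. It is a variant of bounded rigid
$E$-unification~\cite{BR1}.
\end{example}

\section{Proof Search with Codes}\label{sec:search}

Throughout this section, a coded system for $\T$ is given.

\subsection{The Calculi and their Skeletons}

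We use the calculi \DI\ and \SDI\ of~\cite{RFGMN} without any change
(Fig.~\ref{fig:calc}). The constraint to the right of a sequent is its
\emph{output}, and the one to the left is its \emph{input}.

\begin{figure}[ht]
\[\boxed{\begin{array}{c}
\dfrac{}{\vdash^d\Gamma\to\tau}\ \Gamma\lit\out\tau\qquad
\dfrac{\vdash^d\Gamma,A\to\tau\quad\vdash^d\Gamma,B\to\tau'}
      {\vdash^d\Gamma,A\wedge B\to\tau\wedge\tau'}\\[14pt]
\dfrac{\vdash^d\Gamma,A,B\to\tau}{\vdash^d\Gamma,A\vee B\to\tau}\quad
\dfrac{\vdash^{d;X}\Gamma,A[x:=X],\exists xA\to\tau}
      {\vdash^d\Gamma,\exists xA\to\pr\tau}\quad
\dfrac{\vdash^{d;y}\Gamma,A[x:=y]\to\tau}{\vdash^d\Gamma,\forall xA\to\tau}
\\[12pt]\hline\\[-4pt]
\dfrac{}{\sigma\to\ \vdash^d\Gamma\to\sigma'}\ (\sigma,\Gamma\lit)\out\sigma'\qquad
\dfrac{\sigma\to\ \vdash^d\Gamma,A,B\to\sigma'}
      {\sigma\to\ \vdash^d\Gamma,A\vee B\to\sigma'}\\[14pt]
\dfrac{\sigma\to\ \vdash^d\Gamma,A_i\to\sigma''\qquad
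       \sigma''\to\ \vdash^d\Gamma,A_{1-i}\to\sigma'}
      {\sigma\to\ \vdash^d\Gamma,A_0\wedge A_1\to\sigma'}\ i\in\{0,1\}\\[14pt]
\dfrac{\li\sigma\to\ \vdash^{d;X}\Gamma,A[x:=X],\exists xA\to\sigma'}
      {\sigma\to\ \vdash^d\Gamma,\exists xA\to\pr{\sigma'}}\qquad
\dfrac{\sigma\to\ \vdash^{d;y}\Gamma,A[x:=y]\to\sigma'}
      {\sigma\to\ \vdash^d\Gamma,\forall xA\to\sigma'}
\end{array}}\]
\caption{The calculi \DI\ (above) and \SDI\ (below)}\label{fig:calc}
\end{figure}

A \emph{skeleton} is a finite tree of sequents $\vdash^d\Gamma$ built with the
four logical rules, with constraints omitted and with no condition on its
leaves. The constraints that can decorate it depend only on the following data.

\begin{definition}[Query trees and codings]
A \emph{query tree} $R$ is a finite tree whose nodes carry domains and whose
leaves also carry finite sets of literals of their domain. An inner node has
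either two children with its own domain, or one child whose domain has at most
one more variable. A \emph{sequentialisation} $r$ chooses which child of each
binary node comes first.

We write $R\out\tau$ if the rules of \DI\ can compute the output $\tau$ along
$R$. We write $(\sigma,R)\out_r\sigma'$ if those of \SDI\ can compute $\sigma'$
from $\sigma$ in the order $r$.

A \emph{coding} gives each node a code of its domain, which equals the code of
its parent, or extends it if a meta-variable is added. It is \emph{closing} if
$\T\models\hat c(\A)$ at every leaf, where $c$ and $\A$ are the code and the
literals of that leaf.
\end{definition}

The next two lemmas adapt the inductions behind Theorems~1, 2 and~4
of~\cite{RFGMN} to codes.

\begin{lemma}[Outputs and codings]\label{lem:coding}
A code $c$ is at the root of a closing coding of $R$ if and only if
$c\in\sem\tau$ for some $\tau$ with $R\out\tau$.
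\end{lemma}

\begin{lemma}[Sequentialisation]\label{lem:seq}
For every query tree $R$ and every $r$, axioms \ax{R2P} and \ax{P2R} hold with
$R$ in place of $\A$ and $\out_r$ as the refining predicate.
\end{lemma}

\subsection{Soundness and Completeness}

\begin{theorem}[Soundness]\label{th:sound}
If $\Gamma$ has a derivation in \DI\ or in \SDI\ with output $\tau$, then
$\vdash\hat c(\Gamma)$ is derivable in \LK\ for every $c\in\sem\tau$.
\end{theorem}

Completeness requires that there be enough codes.

\begin{definition}[Covering]
The system is \emph{covering} if, for all $d$, $c\in C_d$ and $t\in\Tm_d$,
there are $n\geq1$ and an extension $c'\in C_{d;X_1;\ldots;X_n}$ of $c$ such
that $\T\models\bigvee_{j\leq n}\hat c'(X_j)=t$.

It is \emph{complete} if, for all $c\in C_d$ and all contexts $\Gamma$ of
domain $d$ with $\T\models\hat c(\Gamma)$, some sequent
$\vdash^d\Gamma\to\tau$ with $c\in\sem\tau$ is derivable in \DI.
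\end{definition}

\begin{theorem}[Characterisation of completeness]\label{th:cover}
Every covering system is complete. Conversely, if $\Sigma=\Sigma^+$ and
$\Sigma$ contains equality, then every complete system is covering.
\end{theorem}

\begin{proof}
Both lemmas and both theorems are proved in Appendix~\ref{app:search}.
\end{proof}

\subsection{Fair Search}

Theorem~\ref{th:cover} asserts that a suitable skeleton exists. For every fair
way of growing a skeleton to succeed, we ask that terms be reachable however
the two kinds of variables are interleaved.

\begin{definition}[Density]
A \emph{position} is a pair $(d,c)$ with $c\in C_d$. In a \emph{round}, an
opponent adds to the domain finitely many eigenvariables and then one
meta-variable, and a builder extends the code. The builder can \emph{force} a
property if some strategy reaches, in every play, a position with that property
after finitely many rounds.

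A term $t\in\Tm_d$ is \emph{available} at $(d,c)$ if, for every position
$(e,c')$ extending $(d,c)$, some extension of $c'$ in $C_{e;X}$ has value $t$.
The system is \emph{dense} if, from every position $(d,c)$ and for every
$t\in\Tm_d$, the builder can force $t$ to be available.
\end{definition}

Exact systems are dense, since all terms are available at once. Dense systems
are covering: let the opponent add no eigenvariable. The system of
Example~\ref{ex:flat} is dense, since the builder can give the subterms of $t$
as values to successive meta-variables, and then copy the last one at will.

\begin{definition}[Fair search]
A \emph{search} for $\vdash^d\Gamma$ is a sequence
$S_0\subseteq S_1\subseteq\cdots$ of skeletons with that root, each extending
the previous one at its leaves. It is \emph{fair} if, on every maximal branch
of its union, each non-literal formula that occurs is principal in some
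inference, and each existential one in infinitely many.
\end{definition}

A fair search is obtained, for instance, by expanding all leaves in turn and
keeping the formulae of each branch in a queue.

\begin{theorem}[Completeness of every fair search]\label{th:fair}
Assume the system is dense. Let $(S_m)_m$ be a fair search for
$\vdash^d\Gamma$, and let $c\in C_d$ satisfy $\T\models\hat c(\Gamma)$. For all
sufficiently large $m$:
\begin{enumerate}
\item $S_m\out\tau$ for some $\tau$ with $c\in\sem\tau$;
\item for every $\sigma$ with $c\in\sem\sigma$ and every sequentialisation $r$,
there is $\sigma'$ such that $(\sigma,S_m)\out_r\sigma'$ and $c\in\sem{\sigma'}$.
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:search}.
\end{proof}

Theorems~\ref{th:sound} and~\ref{th:fair} and the soundness of \LK\ give the
following extension of the main theorem of Rouhling et
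al.~\cite[Theorem~5]{RFGMN}.

\begin{corollary}[The initial domain]\label{cor:init}
Assume the system is dense. Let $(S_m)_m$ be a fair search for
$\vdash^{d_0}\Gamma$, and let $\sigma\in\Psi_{d_0}$ be satisfiable. The
following are equivalent:
\begin{enumerate}
\item $\T\models\Gamma$;
\item $\vdash\Gamma$ is derivable in \LK;
\item $\Gamma$ has a derivation in \DI\ with a satisfiable output;
\item for all large $m$ and all $r$, there is a derivation in \SDI\ with
skeleton $S_m$, order $r$, input $\sigma$ and a satisfiable output.
\end{enumerate}
\end{corollary}

\section{Combining}\label{sec:comb}

For $1\leq i\leq k$, let $\K_i$ be a dense system for a theory $\T_i$, with
signatures $\Sigma_i\subseteq\Sigma_i^+$. A symbol is \emph{shared} if it
belongs to two of the $\Sigma_i^+$. We assume:
\begin{quote}
(H)\quad Each $\Sigma_i$ contains equality and all the shared symbols of
$\Sigma_i^+$.
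\end{quote}
Let $\Sigma$, $\Sigma^+$ and $\T$ be the unions of the $\Sigma_i$, the
$\Sigma_i^+$ and the $\T_i$.

\subsection{The Product of Constraint Structures}

Each meta-variable $X$ is replaced by a block $X^1,\ldots,X^k$, and $X$ itself
is identified with $X^k$. Component $i$ \emph{owns} $X^i$, and it sees the rest
of the block as eigenvariables.

\begin{definition}[Product]
For a domain $d$, let $V(d)$ be the list obtained by replacing each
meta-variable by its block. Let $d^i$ be the domain on $V(d)$ whose
meta-variables are the variables owned by $i$. Put
\[C_d=\prod_i C^i_{d^i},\qquad\Psi_d=\prod_i\Psi^i_{d^i},\qquad
\sem{(\sigma_1,\ldots,\sigma_k)}=\prod_i\sem{\sigma_i}.\]
Restriction, meet, projection and lift act componentwise. This is well defined
because $(d;X)^i$ adds exactly one meta-variable to $d^i$.

For $c=(c_1,\ldots,c_k)\in C_d$, define a substitution $\theta_c$ by recursion
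along $V(d)$. It fixes the eigenvariables of $d$, and
$\theta_c(X^i)=\theta_c(\hat c_i(X^i))$. The values of the product are given by
$\hat c(X)=\theta_c(X^k)$.
\end{definition}

The recursion is well founded, and the values respect scopes, because
$\hat c_i(X^i)$ only contains variables that precede $X^i$. A tuple of
constraints is satisfiable exactly when each of its components is. The
components therefore interact only at the leaves.

\subsection{The Leaves}

Let $\A$ be a finite set of literals of domain $d$. We first purify it. Let $Z$
be a list of new eigenvariables $z_s$, one for each non-variable subterm $s$ in
$\A$, and put $z_v=v$ for variables. Let $\A_i$ consist of
\begin{itemize}
\item $z_{f(s_1,\ldots,s_p)}\neq f(z_{s_1},\ldots,z_{s_p})$, for each subterm
$f(s_1,\ldots,s_p)$ with $f\in\Sigma_i$;
\item each literal of $\A$ whose predicate is in $\Sigma_i$ (equality
included), with every argument $s$ replaced by $z_s$.
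\end{itemize}

Fix an enumeration of $\Sigma$. For $n\geq0$, let $d[n]=d;Z;Y_1;\ldots;Y_n$,
where the $Y_j$ are new meta-variables. The \emph{$n$-atoms} are the atoms
$v=w$, $p(\vec v)$ and $f(\vec v)=w$, where the variables are in $V(d[n])$ and
$p$, $f$ are shared symbols among the first $n$ symbols of $\Sigma$. An
\emph{$n$-arrangement} $\alpha$ contains each $n$-atom or its negation, but not
both. Its \emph{query} to component $i$ is
\[Q_i(\alpha)=\A_i\cup\{\bar l\mid l\in\alpha\text{ is a $\Sigma_i$-literal}\},\]
where $\bar l$ is the complement of $l$.

\begin{definition}[Layers]\label{def:layers}
Let $\delta$ be a map from the $n$-arrangements to $\{1,\ldots,k\}$. Let
$R_i^{n,\delta}$ be a fixed query tree for $\K_i$ that starts at $d^i$, adds
the remaining variables of $d[n]^i$ one by one, and then branches into the leaf
$\{a=a\}$ and the leaves $Q_i(\alpha)$ with $\delta(\alpha)=i$.

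\emph{Layer $n$} of the producing predicate relates $\A$ to
$(\tau_1,\ldots,\tau_k)$ if, for some $\delta$, we have
$R_i^{n,\delta}\out\tau_i$ for all $i$. Layer $n$ of the refining predicate is
defined likewise by $(\sigma_i,R_i^{n,\delta})\out_r\sigma_i'$, with $r$ the
left-to-right order. The predicates of the product are the unions of their
layers.
\end{definition}

So each arrangement has to be refuted by one component. The leaf $\{a=a\}$
merely ensures that every tree has a leaf.

\begin{example}
In Example~\ref{ex:run}, use the systems of Example~\ref{ex:dec}, one
inference for each quantifier, and layer $0$. The variables are
$u,X^1,X^2,Y^1,Y^2$. At the leaf $X+X=Y$, send every arrangement to component
$2$. At the leaf $u<Y$, send those containing $Y^2=X^1$ to component $1$, and
the others to component $2$. The two constraints at the root then follow
respectively from
\[\forall u\,\exists X^1\,(u<X^1)\quad\text{and}\quad
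\forall X^1\exists X^2\exists Y^2\,(X^2+X^2=Y^2\wedge Y^2=X^1),\]
which are theorems of $\U_1$ and of $\U_2$.
\end{example}

\subsection{Soundness and Completeness of the Product}

Recall that a theory is \emph{stably infinite} if every quantifier-free formula
that is satisfiable in one of its models is satisfiable in an infinite one. For
$\T_i$, this refers to formulae over $\Sigma_i^+$.

\begin{theorem}[Combination]\label{th:comb}
Let $\K_1,\ldots,\K_k$ be dense systems for universal theories
$\T_1,\ldots,\T_k$, satisfying \textup{(H)}.
\begin{enumerate}
\item Their product is a dense system for $\T_1\cup\cdots\cup\T_k$. Hence
Theorems~\ref{th:sound} and~\ref{th:fair} and Corollary~\ref{cor:init} hold
modulo this union.
\item If the $\K_i$ are finitary, then the product is effective, and the
finitely many constraints produced in layer $n$ are computable from $d$, $\A$
and $n$.
\item If only equality is shared and the $\T_i$ are stably infinite, then the
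product restricted to layer $0$ is already a dense system for the union. It is
finitary if the $\K_i$ are.
\end{enumerate}
\end{theorem}

\begin{corollary}[Unions of decidable theories]\label{cor:dec}
Let $\U_1,\ldots,\U_k$ be decidable first-order theories with equality, whose
signatures may overlap, and let $\Omega$ be a finite set of further symbols.
Take the product of the systems of Example~\ref{ex:dec} for the $\U_i$ and of
Example~\ref{ex:flat} for $\Omega$. For every fair search $(S_m)_m$ for
$\vdash^{d_0}\Gamma$, we have $\bigcup_i\U_i\models\Gamma$ if and only if some
$S_m$ has a satisfiable output. Whether a given skeleton has one using only
layers up to a given $n$ is decidable. If the $\U_i$ share only equality and
have only infinite models, then layer $0$ suffices.
\end{corollary}

When the components are exact, the product finds a whole pure part of a witness
in a single step, whatever its size. A \emph{decomposition} of $t\in\Tm_d$ of
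length $m\geq1$ is a sequence $t_1,\ldots,t_m=t$ in which each $t_j$ is built
from eigenvariables of $d$ and from $t_1,\ldots,t_{j-1}$, using the symbols of
a single $\Sigma_i^+$. In a derivation of \LK\ we may assume that witnesses
only contain eigenvariables of $d_0$ or ones introduced below them, since the
others can be replaced by $a$.

\begin{proposition}[Cost of the combination]\label{prop:cost}
Assume \textup{(H)} and let the $\K_i$ be exact. Take a derivation in \LK\ of a
context of domain $d_0$, with a decomposition of each witness. Form a skeleton
with the same inferences, except that an existential inference whose witness
has a decomposition of length $m$ is performed $m$ times. This skeleton has a
satisfiable output in the product, and also in its layer $0$ under the
hypotheses of Theorem~\ref{th:comb}(3).
\end{proposition}

\begin{proof}
The three results are proved in Appendix~\ref{app:comb}.
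\end{proof}

\section{Relating Dense Systems to Exact Ones}\label{sec:limits}

An exact system needs no repeated inferences. One always exists when ground
validity is decidable, by enumerating substitutions at the
leaves~\cite[Example~3]{RFGMN}, but that system is not finitary in general. The
next theorem shows that, for finitary systems, the repetitions of
Proposition~\ref{prop:cost} cannot be avoided by any other construction, even
one that inspects the theories or adds witness symbols.

\begin{theorem}[Finitary exact systems do not combine]\label{th:limits}
There are finite universal theories $\T_1$ and $\T_2$, stably infinite and
sharing only equality, each of which has a finitary exact system, and which
have the following property. Let $\K$ be a finitary coded system whose input
signature is that of $\T_1\cup\T_2$, and whose theory has the same consequences
in that signature as $\T_1\cup\T_2$. Then:
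\begin{enumerate}
\item there is no computable function $N$ such that every context $\Gamma$ of
domain $d_0$ that is derivable in \LK\ modulo $\T_1\cup\T_2$ with one
existential inference has a derivation in \DI\ with a satisfiable output and at
most $N(\Gamma)$ existential inferences;
\item $\K$ is not exact.
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:limits}.
\end{proof}

By Theorem~\ref{th:comb}(3), the same union does have a finitary dense system.

\section{Related Works and Further Work}\label{sec:related}

The calculi, the operations on constraints and the exact case of soundness and
completeness are due to Rouhling et al.~\cite{RFGMN}. They work with an
abstract ground validity predicate, meant to model a theory.
Lemmas~\ref{lem:coding} and~\ref{lem:seq} hold in that generality, whereas our
completeness proofs use models. Fair search without backtracking was developed
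by Giese~\cite{Giese} for pure first-order logic and by
R\"ummer~\cite{Ruemmer} for linear integer arithmetic with free predicates.
Theorem~\ref{th:fair} establishes it for all dense systems, by a Hintikka
argument of the usual kind.

Restricting the range of meta-variables while retaining completeness is the
idea behind the bounded rigid $E$-unification of Backeman and
R\"ummer~\cite{BR1,BR2}, who trace it back to Kanger. It avoids the
undecidability of simultaneous rigid $E$-unification~\cite{DV}, and its
extension to other theories is outlined in~\cite{BR2}. Covering and density
isolate the property that such restrictions need. In the product the restriction
only concerns the alternation between theories: an exact component still
ranges over all of its own terms.

The product draws on two classical methods. Purification and arrangements come
from Nelson and Oppen~\cite{NO}, and our argument for layer $0$ follows the
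standard correctness proof of their method~\cite{TH}. That method concerns
quantifier-free problems; see~\cite{PTZ} for its limits. Giving each variable
an owner, and treating it elsewhere as a constant subject to a linear order, is
the technique of Baader and Schulz~\cite{BS} for unification in disjoint
equational theories. Here the order is supplied by domains and ownership is
fixed in advance, and the theories need be neither equational nor disjoint.

The closest combination result with quantifiers is Tinelli's~\cite{Tinelli}. He
proves sound and complete a multi-theory tableau calculus in which background
reasoners exchange residues over a common signature. Thus complete cooperation
between reasoners is not new in itself. What Theorem~\ref{th:comb} adds is a
closure property of abstract constraint systems: the foreground calculus is
unchanged, constraints need not be substitutions, the construction can be
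iterated, and finitary systems are preserved in the disjoint stably infinite
case. Other approaches combine instantiation schemes for hierarchically nested
theories~\cite{EP}, or projection procedures for particular theories such as
arrays and datatypes~\cite{QEL}. Finally, the proof of Theorem~\ref{th:limits}
merges a Herbrand disjunction into a single term by means of a switching
function, a device known from discriminator varieties~\cite{Burris}.

We have not implemented the product. An implementation should generate
arrangements lazily, since Definition~\ref{def:layers} lists all of them. It
would also be useful to find conditions on overlapping theories under which
finitely many layers suffice.

\appendix
\section{Full Proofs}\label{app}

We use without further mention that a code can be extended to every larger
domain, because restrictions are surjective.

\subsection{Proofs for Sect.~\ref{sec:search}}\label{app:search}

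\begin{proof}[of Lemma~\ref{lem:coding}]
By induction on $R$. For a leaf, the statement is \ax{PG}. At a binary node,
$c$ is at the root of a closing coding if and only if this holds for both
subtrees. By induction, this means that $c\in\sem\tau\cap\sem{\tau'}$ for some
outputs $\tau,\tau'$ of the subtrees, and \ax{Meet} concludes. At a node that
adds a meta-variable, the condition is that some extension of $c$ lies in
$\sem\tau$ for some output $\tau$ of the subtree, and \ax{Proj} concludes. The
other nodes change neither codes nor constraints.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:seq}]
By \ax{Meet} and \ax{Proj}, meet and projection respect $\simeq$, and meet is
associative and commutative up to $\simeq$. For both choices of $P$, we have
$P(\sigma)\Leftrightarrow P(\pr\sigma)$, and $P(\sigma)$ implies $P(\sigma')$
when $\sem\sigma\subseteq\sem{\sigma'}$. We argue by induction on $R$. Leaves
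are given by the axioms, and two other cases need attention.

\emph{Binary node.} Let $R_1$ be the subtree that comes first in $r$, and $R_2$
the other one. For \ax{R2P}, let $\sigma''$ be the intermediate constraint.
Induction gives $R_1\out\tau_1$ and $R_2\out\tau_2$ with
$\sigma''\simeq\sigma\wedge\tau_1$, $\sigma'\simeq\sigma''\wedge\tau_2$ and
$P(\sigma''\wedge\tau_2)$. So $\sigma\wedge(\tau_1\wedge\tau_2)$ is equivalent
to $\sigma'$ and satisfies $P$. For \ax{P2R}, assume
$P(\sigma\wedge\tau_1\wedge\tau_2)$. Then $P(\sigma\wedge\tau_1)$, so $R_1$
refines $\sigma$ to some $\sigma''\simeq\sigma\wedge\tau_1$. Now
$P(\sigma''\wedge\tau_2)$, so $R_2$ refines $\sigma''$ to a constraint
equivalent to $\sigma\wedge\tau_1\wedge\tau_2$.

\emph{New meta-variable.} Let $\tau$ be an output of the subtree. By \ax{Lift},
$\sigma'\simeq\li\sigma\wedge\tau$ implies
$\pr{\sigma'}\simeq\sigma\wedge\pr\tau$, and $P(\li\sigma\wedge\tau)$ is
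equivalent to $P(\sigma\wedge\pr\tau)$. Both statements thus follow from the
induction hypothesis with input $\li\sigma$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:sound}]
By Lemma~\ref{lem:seq} and \ax{Meet}, it suffices to treat \DI.
Lemma~\ref{lem:coding} gives a closing coding of the skeleton with $c$ at the
root. Apply to each sequent the instantiation of its code. Leaves become axioms
of \LK. An existential inference becomes one whose witness is the value of the
code of its premiss. The eigenvariable of a universal inference remains fresh,
because an instantiation of $d$ only uses eigenvariables of $d$. The other
inferences commute with substitution.\qed
\end{proof}

Both completeness theorems rest on the next lemma. Consider a coding of the
union of a search, which may be an infinite tree. For a maximal branch $B$, let
$\rho_B$ be the union of the instantiations along $B$, and $\Tm_B$ the union of
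the sets $\Tm_e$ along $B$. The coding is \emph{saturated} if, for every $B$:
\begin{enumerate}
\item each conjunction, disjunction or universal formula on $B$ is principal in
an inference of $B$;
\item for each $\exists xA$ on $B$ and each $t\in\Tm_B$, there are
meta-variables $X_1,\ldots,X_n$, introduced on $B$ by inferences on
$\exists xA$, with $\T\models\bigvee_j\rho_B(X_j)=t$.
\end{enumerate}

\begin{lemma}[Saturation]\label{lem:sat}
If the union of a search $(S_m)_m$ for $\vdash^d\Gamma$ has a saturated coding
with $c$ at the root, and $\T\models\hat c(\Gamma)$, then this coding is
closing on $S_m$ for all large $m$.
\end{lemma}

\begin{proof}
Call a node \emph{valid} if the disjunction of its instantiated literals
follows from $\T$. Literals are never removed and instantiations are only
extended, so the descendants of a valid node are valid.

Suppose that a maximal branch $B$ has no valid node. By compactness, some model
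of $\T$ and some valuation falsify $\rho_B(l)$ for all literals $l$ on $B$. Let
$M$ be the substructure formed by the values of the terms of $\Tm_B$. It is a
model of $\T$, since $\T$ is universal.

We show that $\rho_B(F)$ is false in $M$ for each formula $F$ on $B$, by
induction on the number of connectives and quantifiers of $F$. For literals
this holds by construction. By condition~1, the branch contains one conjunct of
each conjunction, both disjuncts of each disjunction, and an instance of each
universal formula, which settles these cases. Let $F=\exists xA$. Each element
of $M$ is the value of some $t\in\Tm_B$. By condition~2 it is the value of some
$\rho_B(X_j)$ with $A[x:=X_j]$ on $B$, and the instance of this formula is
false by induction. So $\rho_B(F)$ is false. At the root, this contradicts
$\T\models\hat c(\Gamma)$.

Hence every maximal branch has a valid node. By K\"onig's lemma, the nodes with
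no valid proper ancestor form a finite tree, all of whose leaves are valid.
Once $S_m$ contains this tree, every leaf of $S_m$ is valid.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:cover}]
Assume that the system is covering and that $\T\models\hat c(\Gamma)$. We grow
a coded tree from the root $\vdash^d\Gamma$ with code $c$. A \emph{task} is a
conjunction, a disjunction, a universal formula, or a pair $(\exists xA,t)$
with $t$ a ground term. Fix an enumeration of all tasks. A task is
\emph{pending} at a node of domain $e$ if its formula occurs there, its term
(if any) is in $\Tm_e$, and it has not been performed on the path to that node.

At each current leaf, perform the first pending task, if there is one. For a
formula, apply its rule. For $(\exists xA,t)$, apply the existential rule $n$
times to $\exists xA$, where $n$ and the new codes are given by the covering
property. A pending task stays pending until it is performed, and only finitely
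many tasks precede it. So the limit is saturated. Its truncations at finite
depths form a search, and Lemmas~\ref{lem:sat} and~\ref{lem:coding} give the
required derivation.

Conversely, assume that the system is complete, and let $c\in C_d$ and
$t\in\Tm_d$. By the hypothesis on $\Sigma$, the valid formula
$\exists x\,(x=t)$ is a context of domain $d$. Any derivation of it is a chain
of $n$ existential inferences, ending in a leaf with literals
$X_1=t,\ldots,X_n=t$. Completeness and Lemma~\ref{lem:coding} give an extension
$c'$ of $c$ with $\T\models\bigvee_j\hat c'(X_j)=t$. If $n=0$, then $\T$ is
inconsistent and any extension by one meta-variable will do.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:fair}]
We define a coding of the union of the given search, starting with $c$ at the
root. The tasks are now only the pairs $(\exists xA,t)$, enumerated as above.
Along each path we work on one task at a time, and whenever we are idle we
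select the first pending one.

To perform $(\exists xA,t)$, follow a strategy that forces $t$ to be available.
Each existential inference on the path is a round, in which the opponent plays
the eigenvariables added since the previous position and the new meta-variable.
Once $t$ is available, extend codes arbitrarily until the next inference on
$\exists xA$, and there choose an extension of value $t$. This completes the
task.

Every choice depends only on the path up to the current inference, so this
defines a coding of the whole tree. On a maximal branch containing
$\exists xA$, that formula is principal infinitely often. Hence each selected
task is completed, and each pending task is eventually selected. This gives
condition~2 of saturation, with $n=1$, and fairness gives condition~1.
Lemmas~\ref{lem:sat} and~\ref{lem:coding} yield the first statement. For the
second, $c\in\sem{\sigma\wedge\tau}$ implies $P(\sigma\wedge\tau)$, and
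Lemma~\ref{lem:seq} applies.\qed
\end{proof}

\subsection{Proofs for Sect.~\ref{sec:comb}}\label{app:comb}

For a code $c\in C_d$ of the product, let $D_i(c)$ be the set of equations
$v=\hat c_i(v)$, for $v$ owned by $i$. We use three facts.
\begin{description}
\item[(F1)] $\theta_c(\hat c_i(s))=\theta_c(s)$ for every term $s$ over $V(d)$.
For variables, this is the definition of $\theta_c$.
\item[(F2)] In a $\Sigma^+$-structure, a valuation of $V(d)$ satisfies
$\bigcup_iD_i(c)$ if and only if it gives each $v$ the value of $\theta_c(v)$.
One direction is by induction along $V(d)$, and the other follows from (F1).
\item[(F3)] For a finite set $Q$ of $\Sigma_i$-literals over $V(d)$, we have
$\T_i\not\models\hat c_i(Q)$ if and only if some model of $\T_i$ has a
valuation that satisfies $D_i(c)$ and falsifies every literal of $Q$. This
holds because the values of $\hat c_i$ contain no variable owned by $i$.
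\end{description}

\begin{lemma}[Naming]\label{lem:name}
Let $(d,c)$ be a position of the product, and $S$ a finite set of
$\Sigma^+$-terms over $V(d)$ that is closed under subterms. The builder can
force a position $(e,c')$ with a map $\nu:S\to V(e)$ such that $\nu(v)=v$ for
variables and, for each $s=f(s_1,\ldots,s_p)$ in $S$, there is $i$ with
$f\in\Sigma_i^+$ and
\begin{equation}\label{eq:name}
\hat c'_i(\nu(s))=\hat c'_i\bigl(f(\nu(s_1),\ldots,\nu(s_p))\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Component $i$ sees a sequence of rounds of the product as a sequence of its own
rounds, in which the variables it does not own are eigenvariables played by the
opponent. So the builder can follow a strategy for $\K_i$ in coordinate $i$,
while extending the other coordinates arbitrarily.

Treat the non-variable terms of $S$ in order of size. For
$s=f(s_1,\ldots,s_p)$, choose $i$ with $f\in\Sigma_i^+$. Applying the current
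instantiation of component $i$ to $f(\nu(s_1),\ldots,\nu(s_p))$ gives a term
that is ground for that component. By density of $\K_i$, force this term to be
available. In one more round, give it as value to the new variable owned by
$i$, and let $\nu(s)$ be that variable. Equation~\eqref{eq:name} is preserved
by later extensions.\qed
\end{proof}

Now fix $d$, $\A$ and $c\in C_d$. Say that an extension $c'\in C_{d[n]}$ of $c$
\emph{refutes} an $n$-arrangement $\alpha$ if
$\T_i\models\hat c'_i(Q_i(\alpha))$ for some $i$. The coordinates of a code can
be extended independently. Hence Lemma~\ref{lem:coding}, applied to the trees
$R_i^{n,\delta}$, gives:
\begin{description}
\item[(F4)] $c\in\sem\tau$ for some $\tau$ produced from $\A$ in layer $n$ if
and only if some extension $c'\in C_{d[n]}$ of $c$ refutes every
$n$-arrangement.
\end{description}

\begin{lemma}[Leaves of the product]\label{lem:leaves}
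We have $\T\models\hat c(\A)$ if and only if, for some $n$, some extension
$c'\in C_{d[n]}$ of $c$ refutes every $n$-arrangement. If only equality is
shared and the $\T_i$ are stably infinite, then one can take $n=0$.
\end{lemma}

\begin{proof}
\emph{From refutations to validity.} Let $c'$ refute every $n$-arrangement.
Suppose that a model $M$ of $\T$, with a valuation of the eigenvariables of
$d$, falsifies every literal of $\hat c(\A)$. Give each $z_s\in Z$ the value of
$\hat c(s)$, and then each remaining $v\in V(d[n])$ the value of
$\theta_{c'}(v)$. By (F2), all the $D_i(c')$ hold. For every subterm $s$ in
$\A$, variable or not, $z_s$ has the value of $\hat c(s)$. So all literals of
all the $\A_i$ are false. Let $\alpha$ be the $n$-arrangement that is true
under this valuation. Then every literal of every $Q_i(\alpha)$ is false. By
(F3), applied to the reducts of $M$, the code $c'$ does not refute $\alpha$, a
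contradiction.

\smallskip
For the converse, assume $\T\models\hat c(\A)$. Regard the variables of
$W=V(d;Z)$ as constants, and put
\[\T_i'=\T_i\cup D_i(c)\cup\{\bar l\mid l\in\A_i\}.\]
The union of the $\T_i'$ has no model. Indeed, in a model, each meta-variable
$X=X^k$ of $d$ would have the value of $\hat c(X)$, by (F2). Then each $z_s$
would have the value of $\hat c(s)$, by induction on $s$. So every literal of
$\hat c(\A)$ would be false.

\smallskip
\emph{Disjoint stably infinite theories.} We have $C_{d[0]}=C_d$. Suppose that
$c$ does not refute some $0$-arrangement $\alpha$. By (F3), each
$\T_i'\cup\alpha$ has a model $M_i$. By stable infiniteness and the
L\"owenheim--Skolem theorem, we can take $M_i$ countably infinite. The $M_i$
satisfy the same equalities between elements of the finite set $W$. So there
are bijections from each $M_i$ to $M_1$ that respect the interpretation of $W$.
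The signatures being disjoint, transporting the structures along these
bijections gives a model of $\bigcup_i\T_i'$, a contradiction.

\smallskip
\emph{General case.} The $\T_i'$ are universal. By Herbrand's theorem, there
are finite sets $H_i$ of instances of sentences of $\T_i'$, by
$\Sigma^+$-terms over $W$, such that $H=\bigcup_iH_i$ has no model. Let $S$ be
the set of all subterms in $H$, and call a symbol of $\Sigma^+$ \emph{relevant}
if it occurs in $H$. Apply Lemma~\ref{lem:name} at $(d;Z,\,c)$, against an
opponent who adds no eigenvariable. This gives $n$, $c'\in C_{d[n]}$ and $\nu$.
By extending $c'$ further, we may assume that all relevant shared symbols are
among the first $n$ symbols of $\Sigma$.

Suppose that $c'$ does not refute some $n$-arrangement $\alpha$. By (F3), there
are models $M_i$ of $\T_i'$, with valuations of $V(d[n])$, that satisfy
$D_i(c')$ and the $\Sigma_i$-literals of $\alpha$. By (H), they all induce the
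same equality relation $\sim$ on $V(d[n])$. Also by (H), those $M_i$ that
interpret a relevant symbol $p$ or $f$ agree on all atoms $p(\vec v)$ or
$f(\vec v)=w$ over $V(d[n])$.

The equations $D_i(c')$ entail $u=\hat c_i'(u)$ for every $\Sigma_i^+$-term $u$
over $V(d[n])$. So for $s=f(s_1,\ldots,s_p)\in S$, equation~\eqref{eq:name}
gives
\begin{equation}\label{eq:agree}
M_i\models\nu(s)=f(\nu(s_1),\ldots,\nu(s_p))
\end{equation}
for one $i$ with $f\in\Sigma_i^+$. By agreement, it holds for all such $i$.

Define a structure $M$ on $V(d[n])/{\sim}$ as follows. Interpret $v\in W$ by
its class $[v]$. For a relevant predicate $p$, let $p([\vec v])$ hold if
$p(\vec v)$ holds in the $M_i$ that interpret $p$. For a relevant function
symbol $f$, let $f([\vec v])=[w]$ if $f(\vec v)=w$ holds in the $M_i$ that
interpret $f$. These clauses do not depend on the choice of representatives, of
$w$, or of $i$. Complete the interpretation arbitrarily. By induction
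and~\eqref{eq:agree}, each $s\in S$ has the value $[\nu(s)]$ in $M$.

Take a member $F(\vec s)$ of $H_i$, where $\forall\vec x\,F$ is in $\T_i'$, $F$
is quantifier-free, and all of $\vec x$ occur in $F$. Each subterm $u(\vec x)$
in $F$ only uses $\Sigma_i^+$ and $W$, and $u(\vec s)\in S$. So induction on
$u$ and~\eqref{eq:agree} give
\[M_i\models u(\nu(\vec s))=\nu(u(\vec s)).\]
Consequently each atom of $F$ has the same truth value in $M_i$ at
$\nu(\vec s)$ as in $M$ at $\vec s$. Since $M_i\models\forall\vec x\,F$, we get
$M\models F(\vec s)$. Thus $M$ is a model of $H$, a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:comb}]
Axioms \ax{Meet}, \ax{Proj} and \ax{Lift}, and the surjectivity of
restrictions, hold coordinate by coordinate. Axiom \ax{PG} follows from (F4)
and Lemma~\ref{lem:leaves}. Under the hypotheses of part~3, it follows for
layer $0$ alone.

A tuple satisfies $P$ exactly when all its components do, and componentwise
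equivalence implies equivalence. So \ax{R2P} and \ax{P2R} hold within each
layer: keep $n$ and $\delta$ fixed, and apply Lemma~\ref{lem:seq} to each
$R_i^{n,\delta}$.

For density, let $t\in\Tm_d$, and apply Lemma~\ref{lem:name} to the subterms of
$t$. At the position $(e,c')$ that is reached, (F1), \eqref{eq:name} and
induction on subterms give $\theta_{c'}(\nu(t))=t$. Next force
$u=\hat c'_k(\nu(t))$ to be available in component $k$. At any later position,
the variable $X^k$ of a new block can be given the value $u$, and the other
coordinates can be extended arbitrarily. The value of the resulting code is
$\theta_{c'}(u)$, which is $t$ by (F1). So $t$ is available.

Finally, let the $\K_i$ be finitary. The operations and the satisfiability test
are computed componentwise. For given $d$, $\A$ and $n$ there are finitely many
$n$-arrangements, hence finitely many maps $\delta$. Each tree $R_i^{n,\delta}$
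has a finite computable list of outputs. This proves part~2 and the last claim
of part~3.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:dec}]
Choose distinct witness symbols for distinct components, so that (H) holds.
Every model of $\bigcup_i\U_i$ expands to a model of $\bigcup_i\U_i^{sk}$, so
the two unions have the same consequences in the input signature. Apply
Theorem~\ref{th:comb}(1) and~(2). If $\U_i$ has only infinite models, then so
has $\U_i^{sk}$, which is therefore stably infinite. The empty theory over
$\Omega$ is stably infinite as well, so Theorem~\ref{th:comb}(3) gives the last
claim.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:cost}]
Let $t_1,\ldots,t_m$ be a decomposition of a term of $\Tm_d$. We claim that
every code of $d$ extends to $d;X_1;\ldots;X_m$ with successive values
$t_1,\ldots,t_m$. Suppose that the extension $c$ has been defined up to
$X_{j-1}$. Then $t_j=\theta_c(s)$ for some $i$ and some $\Sigma_i^+$-term $s$
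over the eigenvariables of $d$ and $X_1^k,\ldots,X_{j-1}^k$. By exactness, we
can give $X_j^i$ the value $\hat c_i(s)$ in component $i$. If $i<k$, we also
give $X_j^k$ the value $X_j^i$ in component $k$, for which $X_j^i$ is an
earlier eigenvariable. The other coordinates are arbitrary. By (F1), the new
code has value $t_j$.

Now follow the derivation in \LK\ from its root, using the claim at each
existential inference. This gives a coding of the stated skeleton in which each
sequent of the derivation is contained in the instance of the corresponding
sequent of the skeleton. Additional literals preserve validity, so the coding
is closing. Theorem~\ref{th:comb} and Lemma~\ref{lem:coding} conclude.\qed
\end{proof}

\subsection{Proof for Sect.~\ref{sec:limits}}\label{app:limits}

\begin{proof}[of Theorem~\ref{th:limits}]
By the theorem of Markov and Post~\cite{Post}, there is a semigroup $G$, with
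generators $1,\ldots,q$ and finitely many relations $u_l=v_l$ between non-empty
words, in which equality of non-empty words is undecidable.

\smallskip
\emph{The theories.} The theory $\T_1$ has a constant $0_1$, unary symbols
$g_1,\ldots,g_q$, and the axioms $g_j(g_{j'}(x))=0_1$ for all $j,j'$. The
theory $\T_2$ has a constant $0_2$, a unary symbol $h$, a quaternary symbol
$\sw$, and the axioms
\begin{gather*}
h(h(x))=0_2,\\
x=y\to\sw(x,y,z,z')=z,\qquad x\neq y\to\sw(x,y,z,z')=z'.
\end{gather*}
Both signatures contain equality. The axioms imply $g_j(0_1)=0_1$ and
$h(0_2)=0_2$. So the $n$-generated models have at most $(q+1)n+1$ and $2n+1$
elements respectively, and Example~\ref{ex:lf} gives finitary exact systems.
Any model of $\T_i$ embeds in an infinite one: add new elements, let the unary
symbols send them to $0_i$, and, for $i=2$, extend $\sw$ as its axioms
prescribe. Hence both theories are stably infinite. Put $\T=\T_1\cup\T_2$.

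\smallskip
\emph{An undecidable family.} For a word $w=j_1\cdots j_p$, let $w(x)$ be the
term $h(g_{j_1}(\cdots h(g_{j_p}(x))\cdots))$. For non-empty words $u,v$, put
\[B_{u,v}(x)\ :=\ \bigvee_l u_l(x)\neq v_l(x)\ \vee\ u(a)=v(a).\]
We claim that $\T\models\exists xB_{u,v}$ if and only if $u=v$ in $G$.

Assume $u=v$ in $G$. In any structure, either some relation fails at some
element, or the map $w\mapsto w(\cdot)$ factors through $G$, and then
$u(a)=v(a)$. In both cases $\exists xB_{u,v}$ holds.

Assume $u\neq v$ in $G$. Let $G^1$ be $G$ with an identity adjoined, and take
the disjoint union of $G^1$, $\{1,\ldots,q\}\times G^1$ and $\{*\}$. For
$b\in G^1$, put $g_j(b)=(j,b)$ and $h((j,b))=j\cdot b$. Let all other values of
the unary symbols, and both constants, be $*$. Interpret $\sw$ as prescribed,
and $a$ as the identity. This is a model of $\T$. A non-empty word acts on
$G^1$ by left multiplication and sends every other element to $*$. So all
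relations hold at all elements, whereas $u(a)\neq v(a)$. This proves the claim.

\smallskip
\emph{One witness suffices.} Write $B$ for $B_{u,v}$, and assume
$\T\models\exists xB$. By Herbrand's theorem,
$\T\models B(t_1)\vee\cdots\vee B(t_m)$ for some terms $t_j$ over $d_0$. For
disjunctions of literals, define terms by
\begin{gather*}
\ite(s=s',t,t')=\sw(s,s',t,t'),\qquad\ite(s\neq s',t,t')=\sw(s,s',t',t),\\
\ite(F\vee F',t,t')=\ite(F,t,\ite(F',t,t')).
\end{gather*}
In a model of $\T$, the term $\ite(F,t,t')$ has the value of $t$ if $F$ holds,
and that of $t'$ otherwise. Put $s_m=t_m$ and
$s_j=\ite(B(t_j),t_j,s_{j+1})$ for $j<m$. Then $\T\models B(s_1)$. Hence
$\vdash\exists xB$ has a derivation in \LK\ made of one existential inference,
some disjunction inferences and an axiom.

\smallskip
\emph{Conclusion.} Suppose that a function $N$ as in part~1 exists. Given $u$
and $v$, let $\Gamma=\{\exists xB_{u,v}\}$. The skeletons with root
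$\vdash^{d_0}\Gamma$ and at most $N(\Gamma)$ existential inferences are
finitely many and can be listed, because the other rules decrease the size of
sequents. Since $\K$ is finitary, we can decide whether one of them has a
satisfiable output. If $u=v$ in $G$, one does, by the previous step and the
choice of $N$. If $u\neq v$, none does, by Theorem~\ref{th:sound} and the
hypothesis on the theory of $\K$. This decides equality in $G$, a
contradiction.

Finally, suppose that $\K$ is exact. Its theory entails $\T$, and its witness
signature contains that of $\T$. So the witnesses of a derivation in \LK\
modulo $\T$ define a closing coding of the skeleton with the same inferences.
By Lemma~\ref{lem:coding}, the constant function $N=1$ would then contradict
part~1.\qed
\end{proof}

\end{document}
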